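# Error amplification in Prony systems with approximately known amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike-train $F=\sum_{j=1}^d a_j\delta(x-x_j)$ with nodes in $[-1,1]$ is to be recovered from its first $2d$ moments, measured with error $\epsilon$. We determine how much is gained if the partial sums of the amplitudes are known beforehand, up to given tolerances.

The nodes may collide on any number of scales. We give a criterion for them to be resolvable, sharp up to constants depending only on $d$. When it holds, the error set near $F$ is equivalent to a parallelepiped whose coordinates are certain moments and certain partial sums, selected by a weighted Fekete problem. This yields lower and upper bounds of the same order for each node. For positive signals and positive reconstructions, the restriction to a neighborhood of $F$ is not needed.

For positive amplitudes bounded away from $0$ and $\infty$, small $\epsilon$, and a small common tolerance $w$, the largest node error over all configurations is of order
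$$\max_{1\le p\le d}\big(\epsilon\, w^{2(d-p)/p}\big)^{1/(2d-p)}.$$
Regular clusters produce only the terms $p=1$ and $p=d$. The other terms come from clusters with two scales.

## 1. Introduction

Noise in the moments of a spike-train is strongly amplified when the nodes are close together. Akinshin, Goldman and Yomdin [1] described this effect for a regular cluster of $d$ nodes of size $h$. For noise $\epsilon$ below a small multiple of $h^{2d-1}$, the signals compatible with the data form a curvilinear parallelepiped stretched along the Prony curve, and the error in the nodes is of order $\epsilon h^{2-2d}$.

They proposed to reduce this error by intersecting the Prony varieties with a set known a priori [1, Section 3]. Bounds on the amplitudes are a basic example of such information (see [6, Section 1.2]). They also noted that configurations with several scales call for a further analysis [1, Section 6].

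Here we find the limit of the improvement that such bounds can give, whatever method of inversion is used. The two questions turn out to be linked: once the amplitudes are approximately known, the worst signals have, in general, more than one scale.

### 1.1. Setting of the problem

Fix $d\ge2$. As in [1], $\mathcal P_d$ is the set of signals $F=(a,x)=\sum_j a_j\delta(x-x_j)$ with real $a_j\ne0$ and $x_1<\dots<x_d$, and $\|\cdot\|$ is the maximum norm. A signal is *positive* if all $a_j>0$. Put
$$m_k(F)=\sum_{j=1}^d a_jx_j^k,\qquad A_j(F)=a_1+\dots+a_j .$$
The Prony variety $S_q(F)$ is defined by fixing $m_0,\dots,m_q$ at their values at $F$.

The true signal $F$ always has its nodes in $[-1,1]$. For a second signal $F'=(a',x')$ we write
$$\nu_k=m_k(F')-m_k(F),\qquad \beta_j=A_j(F')-A_j(F),$$
so that $\beta_0=0$ and $\beta_d=\nu_0$.

**Definition 1.1.** For $\epsilon>0$ and tolerances $w=(w_1,\dots,w_{d-1})$, $w_j\ge0$, the *error set* $E_{\epsilon,w}(F)$ consists of the $F'\in\mathcal P_d$ with
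$$|\nu_k|\le\epsilon\quad(0\le k\le 2d-1),\qquad |\beta_j|\le w_j\quad(1\le j\le d-1).$$

The exact data of $F$ are admissible data for every $F'\in E_{\epsilon,w}(F)$. Hence no algorithm can tell these signals apart. Conversely, any signal that fits admissible data for $F$ lies in $E_{2\epsilon,2w}(F)$.

**Remark 1.1.** Our bounds on the nodes for a common tolerance $w_j=w$ apply also to the information $\|a'-a\|\le w$. Indeed, this condition implies $|\beta_j|\le dw$. It follows from $|\beta_j|\le w/2$ when $\nu_0=0$, and all our lower bounds are attained with $\nu_0=0$.

Let $\ell_j=x_{j+1}-x_j$ be the length of the $j$-th gap and $z_j$ its midpoint. Let $\Delta_i$ be the distance from $x_i$ to the nearest other node. We use the neighborhood
$$U=\big\{F':\ |x_i'-x_i|\le \Delta_i/4,\ \ |\beta_{i-1}|,|\beta_i|\le |a_i|/4,\ \ i=1,\dots,d\big\},$$
and put $E^\circ=E_{\epsilon,w}(F)\cap U$. The set $U$ is a compact subset of $\mathcal P_d$, and the amplitudes keep their signs on it.

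Following [1], $F$ is a *regular cluster* of size $h=(x_d-x_1)/2\le\frac12$, with parameters $0<\eta\le\frac2{d-1}$ and $0<m\le M$, if $\ell_j\ge\eta h$ and $m\le|a_j|\le M$ for all $j$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, unless other parameters are named.

### 1.2. Extremal gaps

For a set of gaps $\sigma\subset\{1,\dots,d-1\}$ put
$$T_\sigma=\{x_1,\dots,x_d\}\cup\{z_j:j\in\sigma\},\qquad \omega_\sigma(y)=\prod_{t\in T_\sigma}(y-t).$$
The notation $j\notin\sigma$ always refers to $1\le j\le d-1$. For $t\in T_\sigma$ define
$$\lambda_\sigma(t)=\frac{\epsilon}{|\omega_\sigma'(t)|}+\sum_{j\notin\sigma}w_j\ell_j\Lambda_{t,j},\qquad \Lambda_{t,j}=\frac{|\omega_\sigma(z_j)|}{|z_j-t|\,|\omega_\sigma'(t)|}.\tag{1.1}$$
For a finite set $T\subset\mathbb R$, let $V(T)$ be the product of the distances between its points.

**Definition 1.2.** A set $\sigma$ is *extremal* if it maximizes
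$$W(\sigma)=V(T_\sigma)\prod_{j\in\sigma}\frac{w_j\ell_j}{\epsilon}.$$
For a fixed extremal $\sigma$, the *resolution parameter* is
$$\theta=\max_i\frac{\lambda_\sigma(x_i)}{|a_i|\Delta_i}.$$

### 1.3. Sketch of the main results

Let $\sigma$ be extremal, and let $\theta_0>0$ be a sufficiently small constant depending only on $d$.

1. *For $\theta\le\theta_0$ the set $E^\circ$ is, up to constants, a parallelepiped in the coordinates $m_0,\dots,m_{d+|\sigma|}$ and $A_j$, $j\notin\sigma$. The higher moments, and the information on $A_j$ for $j\in\sigma$, affect only the constants. If $F$ is positive, $E^\circ$ contains every positive signal of the error set (Theorem 4.1).*

2. *For $\theta\le\theta_0$ the largest error of the node $x_i$ over $E^\circ$ is of order $\lambda_\sigma(x_i)/|a_i|$. For $\theta>\theta_0$ resolution is lost: some node $x_i$ has an error $\gtrsim\Delta_i$ (Theorem 5.1).*

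3. *Let the amplitudes lie in $[m,M]$, where $0<m\le1\le M$. Let all tolerances equal $w$, and let $\epsilon,w\le m/4$. Up to constants depending on $d,m,M$, the largest node error over all configurations, resolved or not, is $\max_pK_p$, where*
$$K_p=\big(\epsilon\,w^{2(d-p)/p}\big)^{1/(2d-p)}\quad(1\le p<d),\qquad K_d=\epsilon^{1/d}.\tag{1.2}$$
*Over regular clusters with a fixed $\eta$ it is of order $K_1+K_d$ (Theorem 6.1).*

In the setting of item 3, a tolerance $w\lesssim\epsilon^{1/(2d)}$ is therefore as good as exact knowledge for the worst regular cluster. For the worst signal one needs $w\lesssim\epsilon^{(d-1)/(2d)}$.

For an individual signal with $\theta\gg1$ we prove the loss of resolution, but we do not determine the order of the error.

### 1.4. Organization of the text

Section 2 reviews earlier work. Section 3 introduces a mixed Prony mapping and estimates its inverse uniformly in the nodes. Sections 4, 5 and 6 contain the precise statements and proofs of items 1, 2 and 3, respectively.

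## 2. Related work and discussion

### 2.1. Unknown amplitudes

The rates of [1] were extended in [3] to Fourier data for a cluster accompanied by separated nodes. There the use of a priori information is left for later work [3, Remark 2.9]. Optimal rates for clustered nodes are attained by Prony's method [12] and by ESPRIT [9]. For probability measures with $d$ atoms and no separation, the Wasserstein error is of order $\epsilon^{1/(2d-1)}$; see [15], and [8] for the corresponding statistical rate.

When all $w_j$ are large, $\sigma$ contains every gap, and item 2 gives $\epsilon|a_i|^{-1}\prod_{j\ne i}|x_i-x_j|^{-2}$. Such products are familiar from confluent Vandermonde matrices [5] and from the linearized Prony problem [4].

### 2.2. Exactly known amplitudes

With fixed positive amplitudes the Prony mapping becomes the Vandermonde mapping of Arnold [2] and Kostov [13], which is injective on ordered nodes. For equal amplitudes, Hundrieser, Manole, Litskevich and Munk [10] obtained the statistical counterpart of the rate $\epsilon^{1/d}$. They also found local rates involving products of distances between clusters.

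For $w=0$ we have $\sigma=\emptyset$, and item 2 gives $\epsilon|a_i|^{-1}\prod_{j\ne i}|x_i-x_j|^{-1}$.

Our contribution is the range between these two extremes, for which we know of no earlier bounds of matching order.

### 2.3. Methods

Counting sign changes of a difference of distribution functions, and averaging Vandermonde determinants, are classical devices of moment theory; see [11], and [15] for a recent use of sign changes. Choosing coordinates by maximizing a determinant is the idea behind Fekete points and the maximal volume principle [7]. In Section 6 we use Rockafellar's decomposition into elementary vectors [14]. In place of the quantitative inverse function theorem of [1], we work with an exact linear system satisfied by each pair of signals.

### 2.4. Fourier measurements

Suppose that the nodes of both signals are confined to $[-R,R]$, with $R\ge2$ fixed. The Fourier transform $f$ of $F'-F$ solves a monic linear differential equation of order $2d$ with bounded constant coefficients, and $f^{(k)}(0)=(-2\pi i)^k\nu_k$. By compactness,
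$$\max_{|s|\le1}|f(s)|\asymp\max_{k<2d}|\nu_k|,$$
with constants depending on $d,R$. Under this restriction on the nodes, our error bounds thus hold also for Fourier data on $[-1,1]$. Compare [1, Section 2.1].

## 3. The mixed Prony mapping and its inversion

In this section $\sigma$ is any set of gaps. We write $T=T_\sigma$, $\omega=\omega_\sigma$ and $n=|T|=d+|\sigma|$.

### 3.1. The mixed Prony mapping

**Definition 3.1.** The mapping $PM_\sigma:\mathcal P_d\to\mathbb R^{2d}$, centered at $F$, is
$$PM_\sigma(F')=\big(\nu_0,\dots,\nu_n,\ (\beta_j)_{j\notin\sigma}\big).$$
For $r>0$, let $Q_r$ be the box $\{|\nu_k|\le r\epsilon,\ |\beta_j|\le rw_j\}$ in its target, and put $\Pi^\sigma_r=U\cap PM_\sigma^{-1}(Q_r)$.

Given two signals $F,F'$, put $b=\max(x_d,x_d')$. Their *difference function* is
$$u(y)=\sum_{x_j'\le y}a_j'-\sum_{x_j\le y}a_j\quad(y<b),\qquad u(y)=0\quad(y\ge b).$$
Integrating term by term, we see that its moments $e_k=\int y^ku(y)\,dy$ satisfy
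$$(k+1)e_k=b^{k+1}\nu_0-\nu_{k+1}.\tag{3.1}$$

**Lemma 3.1.** *$PM_\sigma$ is injective on $U$. It is also injective on the set of all positive signals.*

*Proof.* Let $F',F''$ have the same image, and let $u$ be their difference function. By (3.1), $u$ is orthogonal to the polynomials of degree at most $n-1$. It suffices to show that $u$ has at most $n-1$ sign changes. Then some nonzero polynomial $P$ of degree at most $n-1$ satisfies $uP\ge0$. This forces $u=0$, and since the total masses agree, $F'=F''$.

Let $F',F''\in U$. The $d$ segments joining $x'_i$ to $x''_i$ are disjoint. The function $u$ is constant inside each of them and in each gap between them, and it vanishes in the gaps $j\notin\sigma$. So it has at most $n$ nonzero steps.

Now let $F',F''$ be positive. Their partial sums cut the interval $[0,m_0(F')]$ into $N\le n$ pieces, of lengths $b_1,\dots,b_N$. Accordingly,
$$F'=\sum_{i=1}^N b_i\delta(x-y_i'),\qquad F''=\sum_{i=1}^N b_i\delta(x-y_i''),$$
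where both sequences of nodes are nondecreasing. At a point $t$ where $u$ has one sign there is an index $i$ with $y_i'\le t<y_i''$. At a point $s$ where it has the other sign there is an index $k$ with $y_k''\le s<y_k'$.

If $t<s$, then $y'_i<y'_k$ and so $i<k$. If $s<t$, then $y''_k<y''_i$ and so $k<i$. Thus the indices increase strictly along any sequence of points at which $u$ alternates. Such a sequence has at most $N\le n$ terms. ∎

### 3.2. Estimates of the inverse

For a closed interval $J$, possibly a single point, $\langle P\rangle_J$ denotes the mean of $P$ over $J$. Put $D(I,J)=\operatorname{diam}(I\cup J)$.

**Lemma 3.2.** *Let $J_1,\dots,J_N\subset[-R,R]$ be closed intervals with $\max J_k\le\min J_{k+1}$. Let $0\le q_1<\dots<q_N\le2d$ be integers. Then, with constants depending on $d,R$,*
$$\big|\det\big(\langle y^{q_k}\rangle_{J_l}\big)\big|\lesssim\prod_{k<l}D(J_k,J_l)\asymp\det\big(\langle y^{k-1}\rangle_{J_l}\big).$$

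*Proof.* The first determinant is the mean of $\det(y_l^{q_k})$ over $J_1\times\dots\times J_N$. The latter equals $\prod_{k<l}(y_l-y_k)$ times a polynomial depending only on the exponents, and this polynomial is $1$ when $q_k=k-1$. The upper bounds follow from $0\le y_l-y_k\le D(J_k,J_l)$.

For the lower bound, restrict each $y_k$ to the middle third of $J_k$. This subset has relative measure at least $3^{-N}$, and on it $y_l-y_k\ge D(J_k,J_l)/3$. ∎

Fix $F'\in U$, and let $u$ be the difference function of $F,F'$. To each node and each midpoint $t$ we attach an interval $J_t\ni t$. Namely, $J_{x_i}$ joins $x_i$ to $x_i'$, and
$$J_{z_j}=[\max(x_j,x_j'),\ \min(x_{j+1},x'_{j+1})].$$
These intervals are ordered as in Lemma 3.2, lie in $[-2,2]$, and cover the support of $u$. If $s\ne t$ are nodes or midpoints, every point of $J_t$ is within $|s-t|$ of $t$. Therefore
$$|s-t|\le D(J_s,J_t)\le3|s-t|.\tag{3.2}$$

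Inside $J_{x_i}$ the function $u$ equals $a_i+\beta_i$ or $\beta_{i-1}-a_i$. Inside $J_{z_j}$, whose length is between $\ell_j/2$ and $\ell_j$, it equals $\beta_j$. So the masses $\mu_t=\int_{J_t}u$ satisfy
$$|\mu_{x_i}|\asymp|a_i|\,|x_i'-x_i|,\qquad|\mu_{z_j}|\asymp\ell_j|\beta_j|.\tag{3.3}$$

**Proposition 3.1.** *Let $F'\in U$.*

1. *For each $t\in T$,*
$$\mu_t=\sum_{k=0}^{n-1}B_{t,k}e_k+\sum_{j\notin\sigma}C_{t,j}\,\mu_{z_j}.$$
*The coefficients depend on $F'$, but always satisfy*
$$|B_{t,k}|\lesssim\frac1{|\omega'(t)|},\qquad|B_{t,n-1}|\asymp\frac1{|\omega'(t)|},\qquad|C_{t,j}|\asymp\Lambda_{t,j}.$$

2. *For $n\le q\le2d-2$,*
$$|e_q|\lesssim\max_{k<n}|e_k|+\sum_{j\notin\sigma}|\omega(z_j)|\,|\mu_{z_j}|.$$

*Proof.* Since $u$ is constant inside each $J_t$, we have exactly
$$\sum_{t\in T}\mu_t\langle y^k\rangle_{J_t}=e_k-\sum_{j\notin\sigma}\mu_{z_j}\langle y^k\rangle_{J_{z_j}},\qquad k=0,\dots,n-1.$$
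Let $G$ be the matrix on the left. We apply Cramer's rule and estimate the determinants by Lemma 3.2 and (3.2).

First, $\det G\asymp V(T)$. Deleting column $t$ and row $k$ gives a minor of absolute value $\lesssim V(T\setminus\{t\})=V(T)/|\omega'(t)|$, and this bound is two-sided for $k=n-1$. Replacing column $t$ by the column of $z_j$ gives a determinant of absolute value
$$\asymp V\big((T\setminus\{t\})\cup\{z_j\}\big)=V(T)\Lambda_{t,j}.$$
This proves statement 1.

For statement 2, choose $P(y)=y^q-\sum_{k<n}c_ky^k$ with $\langle P\rangle_{J_t}=0$ for all $t\in T$. By Cramer's rule and Lemma 3.2, $|c_k|\lesssim1$. For $j\notin\sigma$, the product $\langle P\rangle_{J_{z_j}}\det G$ is, up to sign, the determinant with exponents $0,\dots,n-1,q$ and with columns indexed by $T\cup\{z_j\}$. Hence
$$|\langle P\rangle_{J_{z_j}}|\lesssim V(T\cup\{z_j\})/V(T)=|\omega(z_j)|.$$
It remains to use the identity
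$$e_q-\sum_{k<n}c_ke_k=\int Pu=\sum_{j\notin\sigma}\mu_{z_j}\langle P\rangle_{J_{z_j}}.\qquad∎$$

**Corollary 3.1.** *If $F'\in\Pi_r^\sigma$, then $|\mu_t|\lesssim r\lambda_\sigma(t)$ for every $t\in T$.*

*Proof.* By (3.1), $|e_k|\lesssim r\epsilon$ for $k<n$. By (3.3), $|\mu_{z_j}|\lesssim rw_j\ell_j$ for $j\notin\sigma$. Now apply statement 1 of Proposition 3.1. ∎

## 4. The geometry of the error set for arbitrary nodes

**Theorem 4.1.** *There are constants $c_0,\theta_0\in(0,1)$, depending only on $d$, with the following property. Let $F\in\mathcal P_d$ have its nodes in $[-1,1]$, let $\epsilon>0$ and $w_j\ge0$, and let $\sigma$ be extremal. Then:*

1. *For every $r>0$ we have $\Pi^\sigma_{c_0r}\subset E_{r\epsilon,rw}(F)$. In particular,*
$$\Pi^\sigma_{c_0}\subset E^\circ\subset\Pi^\sigma_1.$$

2. *If $r\theta\le\theta_0$, then $\Pi_r^\sigma$ lies in the interior of $U$, and $PM_\sigma$ maps it homeomorphically onto the whole box $Q_r$.*

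3. *If $F$ is positive and $\theta\le\theta_0$, then $E^\circ$ is the set of all positive signals in $E_{\epsilon,w}(F)$.*

*Proof.* We omit the subscript $\sigma$ in $\omega$ and $\lambda$. Since $W(\sigma)\ge W(\emptyset)>0$, we have $w_j>0$ for $j\in\sigma$. Compare $\sigma$ with the sets obtained by adding a gap $l\notin\sigma$, by removing a gap $j\in\sigma$, and by doing both. This gives
$$w_l\ell_l|\omega(z_l)|\le\epsilon,\qquad\frac{\epsilon}{|\omega'(z_j)|}\le w_j\ell_j,\qquad w_l\ell_l\Lambda_{z_j,l}\le w_j\ell_j.\tag{4.1}$$

*Statement 1.* Let $F'\in\Pi_r^\sigma$. By statement 2 of Proposition 3.1 and the first inequality in (4.1), $|e_q|\lesssim r\epsilon$ for all $q\le2d-2$. Then (3.1) gives $|\nu_k|\lesssim r\epsilon$ for all $k\le2d-1$.

The other two inequalities in (4.1) give $\lambda(z_j)\le d\,w_j\ell_j$ for $j\in\sigma$. So $|\beta_j|\lesssim rw_j$ for these $j$, by Corollary 3.1 and (3.3). Replacing $r$ by $c_0r$ with a small $c_0$ proves the first assertion. The inclusion $E^\circ\subset\Pi_1^\sigma$ holds by definition.

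*Statement 2.* Let $F'\in\Pi_r^\sigma$. Corollary 3.1 and (3.3) give $|x_i'-x_i|\lesssim r\theta\Delta_i$. We need a similar bound for the partial sums.

Let the gap $j$ be adjacent to $x_i$. Every node or midpoint $s\ne z_j$ satisfies $|s-z_j|\ge\ell_j/2$, and hence
$$|s-x_i|\le2|s-z_j|.\tag{4.2}$$
If $j\notin\sigma$, then (4.2) gives
$$\Lambda_{x_i,j}=\prod_{s\in T_\sigma\setminus\{x_i\}}\frac{|z_j-s|}{|x_i-s|}\gtrsim1,$$
so $w_j\ell_j\lesssim\lambda(x_i)$. If $j\in\sigma$, then (4.2) gives $|\omega'(x_i)|\lesssim|\omega'(z_j)|$ and $\Lambda_{z_j,l}\lesssim\Lambda_{x_i,l}$ for $l\notin\sigma$, so $\lambda(z_j)\lesssim\lambda(x_i)$. In both cases
$$\ell_j|\beta_j|\lesssim r\lambda(x_i)\le r\theta|a_i|\Delta_i\le r\theta|a_i|\ell_j.$$
Finally, $|\beta_d|\le r\epsilon\le r\lambda(x_d)|\omega'(x_d)|\lesssim r\theta|a_d|$.

Thus $\Pi_r^\sigma\subset\operatorname{int}U$ if $r\theta\le\theta_0$ and $\theta_0$ is small. It follows that
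$$PM_\sigma(\Pi_r^\sigma)=Q_r\cap PM_\sigma(U)=Q_r\cap PM_\sigma(\operatorname{int}U).$$
This set is compact and contains $0$. By Lemma 3.1 and invariance of domain, it is relatively open in $Q_r$. Since $Q_r$ is connected, the set equals $Q_r$. A continuous bijection between these compact sets is a homeomorphism.

*Statement 3.* All signals in $U$ are positive. Conversely, let $F'\in E_{\epsilon,w}(F)$ be positive. Its image lies in $Q_1$, so by statement 2 it is also the image of some $F''\in U$. Lemma 3.1 gives $F'=F''$. ∎

**Remark 4.1.** For signed amplitudes the restriction to $U$ cannot be dropped. The signal
$$F=7\delta(x-3h)-11\delta(x-7h)+7\delta(x-8h)$$
has $m_1=m_3=0$. Its mirror image has the same amplitude vector and the same moments $m_0,\dots,m_4$. For $w=0$ and a suitable $\epsilon\asymp h^5$, the mirror image lies in $E_{\epsilon,w}(F)\setminus U$, although $\theta\asymp h^2$.

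## 5. Worst case reconstruction error

Define the worst case errors of the individual nodes and partial sums by
$$\rho_i=\max_{F'\in E^\circ}|x_i'-x_i|,\qquad\rho_j^A=\max_{F'\in E^\circ}|\beta_j|.$$

**Theorem 5.1 (Lower and upper bounds for each signal).** *Let $F,\epsilon,w,\sigma$ be as in Theorem 4.1.*

1. *For each node,*
$$\frac1{1+\theta}\,\frac{\lambda_\sigma(x_i)}{|a_i|}\ \lesssim\ \rho_i\ \lesssim\ \frac{\lambda_\sigma(x_i)}{|a_i|}.$$
*The same bounds hold for $\rho^A_j$, with $\lambda_\sigma(x_i)/|a_i|$ replaced by $\lambda_\sigma(z_j)/\ell_j$ if $j\in\sigma$, and by $w_j$ if $j\notin\sigma$. The lower bounds are attained by signals with $\nu_0=0$.*

2. *$\max_i\rho_i/\Delta_i\asymp\min(1,\theta)$.*

3. *For each $i$ we have $\lambda_\sigma(x_i)\asymp\min_\tau\lambda_\tau(x_i)$, where $\tau$ runs over all sets of gaps.*

*Proof.* The upper bounds in statement 1 follow from $E^\circ\subset\Pi_1^\sigma$, Corollary 3.1 and (3.3).

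For the lower bounds put $n=d+|\sigma|$ and $r=\min(c_0,\theta_0/\theta)\asymp(1+\theta)^{-1}$. By Theorem 4.1, every point of $Q_r$ is the image of a signal in $\Pi_r^\sigma\subset E^\circ$. We use the points on the coordinate axes, for which only one term survives in statement 1 of Proposition 3.1.

First take $\nu_n=r\epsilon$, with all other coordinates zero. By (3.1), $e_0=\dots=e_{n-2}=0$ and $|e_{n-1}|=r\epsilon/n$. Also $\mu_{z_j}=0$ for $j\notin\sigma$. Hence
$$|\mu_t|\asymp r\epsilon/|\omega_\sigma'(t)|,\qquad t\in T_\sigma.$$
Next take $\beta_j=rw_j$ for one $j\notin\sigma$, with all other coordinates zero. This shows that $\rho_j^A\ge rw_j$. Now $e_0=\dots=e_{n-1}=0$, and hence
$$|\mu_t|\asymp rw_j\ell_j\Lambda_{t,j},\qquad t\in T_\sigma.$$
The sum (1.1) has at most $d$ terms. So, for each $t$, one of these signals has $|\mu_t|\gtrsim r\lambda_\sigma(t)$. Together with (3.3), this proves statement 1.

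Statement 2 follows from statement 1 and from $\rho_i\le\Delta_i/4$.

For statement 3, let $F'\in\Pi_r^\sigma$ be the signal just found for $t=x_i$. By statement 1 of Theorem 4.1, it belongs to $\Pi^\tau_{r/c_0}$ for every $\tau$. Corollary 3.1, applied to $\tau$, gives
$$r\lambda_\sigma(x_i)\lesssim|\mu_{x_i}|\lesssim r\lambda_\tau(x_i).\qquad∎$$

For the clusters considered in [1], the answer takes a simple form.

**Corollary 5.1.** *Let $F$ be a regular cluster of size $h$ in $[-1,1]$, and let all $w_j=w$. With constants depending on $d,\eta,m,M$,*
$$\theta\asymp\min\{\epsilon h^{1-2d},\ \epsilon h^{-d}+w\}.$$
*If $\theta\le\theta_0$, then for every node*
$$\rho_i\asymp\min\{\epsilon h^{2-2d},\ \epsilon h^{1-d}+wh\}.$$

*Proof.* All distances between nodes and midpoints are of order $h$. Thus $\lambda_\tau(x_i)\asymp\epsilon h^{2-2d}$ if $\tau$ contains all gaps, and $\lambda_\tau(x_i)\asymp\epsilon h^{1-d-|\tau|}+wh$ otherwise. Apply statements 3 and 1 of Theorem 5.1. ∎

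## 6. The worst configuration of the nodes

In this section all $w_j=w$, and the constants may depend also on $m$ and $M$. For an amplitude vector $a$ put
$$\rho^*(a,\epsilon,w)=\sup\big\{\|x'-x\|:\ -1\le x_1<\dots<x_d\le1,\ \ F'\in E_{\epsilon,w}((a,x))\big\}.$$
There is now no restriction to $U$ and no condition on $\theta$.

**Theorem 6.1.** *Let $0<m\le1\le M$, $a\in[m,M]^d$, $0<\epsilon\le m/4$ and $0\le w\le m/4$. Let $K_p$ be given by (1.2).*

1. *$\rho^*(a,\epsilon,w)\asymp\max_{1\le p\le d}K_p$.*

2. *If $F=(a,x)$ runs only over the regular clusters with a fixed $\eta$, of all sizes, the supremum is of order $K_1+K_d$. Here the constants depend also on $\eta$.*

### 6.1. The lower bound: clusters with two scales

For $p=d$, take $x_1=0$ and all gaps of length $h=\epsilon^{1/d}/d$. Replace the tolerances by zero, which only shrinks the error set. Then $\sigma=\emptyset$, $\lambda_\sigma(x_i)\asymp\epsilon h^{1-d}\asymp h$ and $\theta\asymp1$. Theorem 5.1 gives $\rho^*\gtrsim K_d$.

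Let $p<d$. If $w\le\epsilon$, then $K_p\le\epsilon^{1/p}\le K_d$, so we may assume $w>\epsilon$. Put
$$H=\frac1d\Big(\frac\epsilon w\Big)^{1/(2d-p)},\qquad h=w^{1/p}H=\frac{K_p}d\le H.$$
Take $x_1=0$, with $\ell_j=h$ for $j<p$ and $\ell_j=H$ for $j\ge p$. The nodes lie in $[0,1]$. We shrink the error set by passing to
$$\tilde\epsilon=w(H/2)^{2d-p}\le\epsilon,\qquad\tilde w_j=0\ \ (j<p),\qquad\tilde w_j=w\ \ (j\ge p).$$

An extremal set for these data contains no gap with zero tolerance. If it missed a gap $l\ge p$, then $T_\sigma$ would have at most $2d-p-1$ points, all at distance at least $H/2$ from $z_l$. This would give
$$w\ell_l|\omega_\sigma(z_l)|\ge wH(H/2)^{2d-p-1}>\tilde\epsilon,$$
contrary to (4.1). Hence $\sigma=\{p,\dots,d-1\}$, and $\lambda_\sigma(x_i)=\tilde\epsilon/|\omega_\sigma'(x_i)|$. Consequently
$$\lambda_\sigma(x_i)\asymp\frac{wH^{2d-p}}{h^{p-1}H^{2d-2p}}=h\quad(i\le p),\qquad\lambda_\sigma(x_i)\asymp wH\quad(i>p).$$
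We have $\Delta_i\ge h$ for $i\le p$ and $\Delta_i=H$ for $i>p$, so $\theta\lesssim1$. Theorem 5.1 gives $\rho^*\gtrsim h\asymp K_p$.

This proves the lower bound in statement 1. For $p=1$ and $p=d$ the nodes are equally spaced, which proves the lower bound in statement 2. ∎

**Remark 6.1.** The reconstruction producing $K_p$ lies on the Prony variety $S_{2d-p-1}(F)$, and its first $p-1$ amplitudes are exactly those of $F$. For $p=1$ these conditions define the Prony curve of [1].

### 6.2. The upper bound for all configurations

A nonzero vector of a subspace $\mathcal L\subset\mathbb R^{N'}$ is *elementary* if its support is minimal under inclusion among the nonzero vectors of $\mathcal L$. We use the following result.

**Theorem 6.2 (Rockafellar [14]).** *Every nonzero $\mu\in\mathcal L$ is a sum of at most $N'$ elementary vectors $\gamma$ of $\mathcal L$, each satisfying $\gamma_i\mu_i>0$ whenever $\gamma_i\ne0$.*

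In particular, each summand satisfies $|\gamma_i|\le|\mu_i|$ for all $i$.

Let $F'\in E_{\epsilon,w}(F)$ with $x'\ne x$. All $|\beta_j|\le m/4$, so all $a_j'\ge m/2$. Since $m_2(F')\le dM+1$, the nodes of both signals lie in $[-R,R]$ for some $R=R(d,m,M)$. Put $N=2d-1$. By (3.1), the difference function $u$ has $|e_k|\lesssim\epsilon$ for $k<N$.

*Step 1: high and low intervals.* List the nodes of both signals as $y_1\le\dots\le y_{2d}$, and consider the intervals $I_s=[y_s,y_{s+1}]$, $1\le s\le N$, that have positive length. Inside $I_s$,
$$u=A_i(F')-A_j(F)=\beta_i+A_i(F)-A_j(F),\qquad i+j=s,$$
where $i$ and $j$ count the nodes of $F'$ and of $F$ to the left.

Call $I_s$ *low* if $i=j$. Then $|u|\le w$ on it. Otherwise call it *high*. Then $|u|\asymp1$ on it, and $u$ has the sign of $i-j$. Both counts are nondecreasing, so
$$\text{high intervals }I_s,\ I_{s'}\text{ on which }u\text{ has opposite signs satisfy }|s-s'|\ge2.\tag{6.1}$$

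The segment joining $x_l$ to $x_l'$, if it is not a point, is covered by high intervals. Therefore the longest high interval $I^*$ has length $L\gtrsim\|x'-x\|$. It suffices to bound $L$.

*Step 2: an elementary part of $u$.* Put $\mu_I=\int_Iu$. Add the points $R+1,\dots,R+N$ to our family of intervals. Solving a fixed Vandermonde system, we give them masses of size $\lesssim\epsilon$ so that
$$\sum_I\mu_I\langle y^k\rangle_I=0,\qquad k=0,\dots,N-1.$$
By Lemma 3.2, all $N\times N$ minors of this system are positive. So an elementary vector $\gamma$ of its kernel has exactly $N+1$ nonzero entries. By Cramer's rule and Lemma 3.2, these entries alternate in sign and satisfy
$$|\gamma_I|\asymp\Gamma\Big/\prod_{J\in\operatorname{supp}\gamma,\ J\ne I}D(I,J)$$
for some $\Gamma>0$.

By Theorem 6.2 we can choose $\gamma$ with the signs of $\mu$, with $|\gamma_I|\le|\mu_I|$ for all $I$, and with $|\gamma_{I^*}|\gtrsim|\mu_{I^*}|\asymp L$. There are at most $N$ original intervals, so the support of $\gamma$ contains an added point. All distances from an added point to the other members of the family are of order $1$. Hence $\Gamma\lesssim\epsilon$.

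Let $\mathcal K$ be the set of original intervals in the support, and put
$$k=|\mathcal K|,\qquad\pi(I)=\prod_{J\in\mathcal K\setminus\{I\}}D(I,J).$$
We have shown that $u$ alternates in sign along $\mathcal K$, and that
$$|\gamma_I|\asymp\Gamma/\pi(I)\quad(I\in\mathcal K),\qquad L\,\pi(I^*)\lesssim\epsilon.\tag{6.2}$$

*Step 3: counting.* Suppose that all intervals of $\mathcal K$ are high. Then $2k-1\le N$ by (6.1), that is, $k\le d$. Since $D(I^*,J)\ge L$, (6.2) gives $L^k\lesssim\epsilon$. Hence $L\lesssim K_d$.

Otherwise, consider the maximal run of consecutive high members of $\mathcal K$ that contains $I^*$, and let $p$ be the number of its members. By (6.1), this run skips at least $p-1$ of the indices $s$. Thus
$$p<k\le2d-p,$$
and in particular $p<d$.

Let $I^\circ$ be the low member of $\mathcal K$ for which $H=D(I^*,I^\circ)$ is smallest. Then $L\le H\le2R$. Each $J\in\mathcal K$ outside the run is low, or is separated from $I^*$ by a low member. So $D(I^*,J)\ge H$ for such $J$, and (6.2) gives
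$$L^pH^{2d-2p}\lesssim L^pH^{k-p}\lesssim\epsilon.\tag{6.3}$$

For $J\in\mathcal K$ other than $I^*$ and $I^\circ$,
$$\frac{D(I^\circ,J)}{D(I^*,J)}\le1+\frac H{D(I^*,J)}.$$
This is at most $2$ outside the run, and at most $2H/L$ for the $p-1$ other members of the run. Hence $\pi(I^\circ)/\pi(I^*)\lesssim(H/L)^{p-1}$. Since $|\mu_{I^\circ}|\le wH$, we obtain from (6.2)
$$L\lesssim|\gamma_{I^*}|\asymp|\gamma_{I^\circ}|\frac{\pi(I^\circ)}{\pi(I^*)}\lesssim wH\Big(\frac HL\Big)^{p-1}.$$
Thus $L\lesssim w^{1/p}H$. Combining this with (6.3),
$$L^{2d-p}\lesssim L^pH^{2d-2p}\,w^{2(d-p)/p}\lesssim\epsilon\,w^{2(d-p)/p}.$$
So $L\lesssim K_p$, which completes the proof of statement 1. ∎

### 6.3. The upper bound for regular clusters

Let $F$ be a regular cluster of size $h$. As in Section 6.2, every $F'\in E_{\epsilon,w}(F)$ has $a_j'\ge m/2$. By Corollary 5.1 there are constants $c,C>0$ such that $\theta\le\theta_0$ whenever $w\le c$ and $h\ge C\epsilon^{1/d}$.

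In this range $E_{\epsilon,w}(F)=E^\circ$, by statement 3 of Theorem 4.1. Corollary 5.1 gives
$$\|x'-x\|\lesssim\epsilon h^{1-d}+\min\{\epsilon h^{2-2d},\ wh\}\lesssim K_d+K_1.$$
Here the minimum is bounded by the geometric mean with weights $\frac1{2d-1}$ and $\frac{2d-2}{2d-1}$.

If $h<C\epsilon^{1/d}$, we use only the first three moments:
$$\sum_ja_j'(x_j'-x_1)^2\le\sum_ja_j(x_j-x_1)^2+4\epsilon\lesssim h^2+\epsilon.$$
Hence $\|x'-x\|\lesssim h+\epsilon^{1/2}\lesssim K_d$.

Finally, if $w>c$, statement 1 gives $\|x'-x\|\lesssim\epsilon^{1/(2d-1)}\lesssim K_1$. This completes the proof of Theorem 6.1. ∎

### 6.4. How accurate the information must be

**Corollary 6.1.** *Assume the hypotheses of Theorem 6.1.*

1. *The rate $\rho^*\asymp\epsilon^{1/d}$ of exactly known amplitudes holds if and only if $w\lesssim\epsilon^{(d-1)/(2d)}$. For the supremum over regular clusters, the corresponding condition is $w\lesssim\epsilon^{1/(2d)}$.*

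2. *If $w=\epsilon^\alpha$ with $\alpha>0$, then $\rho^*\asymp\epsilon^{g_d(\alpha)}$, where*
$$g_d(\alpha)=\min_{1\le p\le d}\Big(\frac\alpha p+\frac{1-\alpha}{2d-p}\Big).$$
*Each integer $p\in\{1,\dots,d\}$ is the unique minimizer for some $\alpha$. For fixed $0<\alpha\le\frac12$,*
$$\lim_{d\to\infty}2d\,g_d(\alpha)=1+2\sqrt{\alpha(1-\alpha)}.$$

*Proof.* For $p<d$, the inequality $K_p\lesssim K_d$ is equivalent to $w\lesssim\epsilon^{p/(2d)}$. This gives statement 1.

The formula for $g_d$ follows from (1.2). For $0<\alpha\le\frac12$, the function $\alpha/t+(1-\alpha)/(1-t)$ is strictly convex on $(0,1)$. Its minimum is $(\sqrt\alpha+\sqrt{1-\alpha})^2$, attained at
$$t=\frac{\sqrt\alpha}{\sqrt\alpha+\sqrt{1-\alpha}}.$$
As $\alpha$ runs over $(0,\frac12]$, so does this point. Taking $t=p/(2d)$ gives the remaining assertions. ∎

For example, let $d=3$ and $w=\epsilon^{1/6}$. The nodes of every positive regular cluster can then be recovered with error $\lesssim\epsilon^{1/3}$, as if the amplitudes were known exactly. For a close pair with a third node at a suitable larger distance, no method achieves an error of order smaller than $\epsilon^{7/24}$.
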